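# Uniform Convergence Rates for Nearest Neighbour Regression in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

Koepernik proved that nearest neighbour regression on a metric space is $L^2$-consistent, uniformly on compact sets, with rates in terms of small ball probabilities. We sharpen these rates and determine exactly when the supremum can be moved inside the $L^2$-norm. For noise with exponential moments, this is possible if and only if the logarithm of the number of distinct neighbour sets is $o(k_n)$ in $L^2$. On a non-discrete space, it is possible for all distributions if and only if balls have locally finite VC dimension and $k_n/\log n\to\infty$. For a Gaussian regressor in Hilbert space with polynomially decaying eigenvalues, it is possible on all compact sets if and only if $\liminf k_n/(\log n)^2>0$, whatever the exponent of decay. For Brownian motion in the supremum norm, no sequence $k_n$ works on all compact sets.

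**Keywords:** Nearest neighbour rules, uniform consistency, metric spaces, Gaussian measures, functional data.

**MSC2020:** Primary 62G08, secondary 62G20, 60G15.

## 1 Introduction

Suppose that the yield $Y$ of a chemical process is to be predicted from its temperature curve $X$. Given $n$ earlier runs, the nearest neighbour estimator $\widehat m^{(n)}(x)$ averages the yields of the $k_n$ runs whose curves were closest to $x$. An engineer will use it to search a set $C$ of admissible curves for the best one. The curve found depends on the data, so accuracy at each fixed $x$ is not enough. The estimator must be close to the regression function $m$ at all points of $C$ simultaneously.

The main theorem of Koepernik [9, Theorem 3.1] concerns fixed points in an arbitrary metric space. It assumes that $m$ is continuous, that the conditional second moment of $Y$ is locally bounded, and that $Y\in L^p$ for some $p>2$. It concludes that
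$$\sup_{x\in C}\|\widehat m^{(n)}(x)-m(x)\|_{L^2}\to0$$
for compact subsets $C$ of the support of $X$. Where $m$ is $\gamma$-Hölder, it gives
$$\|\widehat m^{(n)}(x)-m(x)\|_{L^2}^2=O\big(k_n^{-1}+p_x^{-1}(2k_n/n)^\gamma+n^2e^{-k_n/8}\big),\tag{1}$$
with $p_x$ the small ball function.

Simultaneous convergence in $\mathbb R^d$ goes back to Devroye [6], under the condition $k_n/\log n\to\infty$. Rates are given in [2, 8, 10, 16], for Euclidean spaces or spaces whose balls have finite VC dimension. For functional data, the closest work is that of Kudraszow and Vieu [11]. Their sufficient conditions require, among other things, that $k_n$ exceed the metric entropy of $C$ at scale $(\log n)/n$. In an infinite-dimensional Banach space no sequence $k_n$ meets this requirement for all compact sets. The recent characterisations in [7, 14] concern errors integrated over $x$.

We bound the $L^2$-norm of the maximal error in an arbitrary metric space. The one-point case already gives Koepernik's theorem, with $p=2$, with $2\gamma$ in place of $\gamma$, and without the last term of (1). The exponent $2\gamma$ is familiar from [10, 13], and the upper bound uses the union bound over neighbour sets found in [8, 10, 16]. The main new results are three necessary and sufficient conditions: one for a given distribution, one for all distributions on a given space, and the threshold $(\log n)^2$ for Gaussian regressors. The last needs no entropy assumption on $C$. The first is modelled on the entropy criterion of Vapnik and Chervonenkis [15], and its necessity rests on an inequality of Barvinok and Samorodnitsky [1].

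Section 2 fixes the setting and Section 3 states the general results. Section 4 treats Gaussian regressors, and Section 5 contains the proofs.

## 2 Preliminaries and Setup

Let $X$ take values in a metric space $(E,\rho)$ and let $Y\in L^2$ be real-valued. Open and closed balls are denoted by $B(x,r)$ and $\overline B(x,r)$. The letters $c,K$ denote positive constants that do not depend on $n$ and may change between lines. We write $f\lesssim g$ for $f\le Kg$, and $f\asymp g$ if also $g\lesssim f$.

### 2.1 Bayes Estimator

Fix a conditional distribution of $Y$ given $X$, and put $m(x)=\mathbb E[Y\mid X=x]$ and $\varepsilon=Y-m(X)$. For $A\subset E$, let
$$\omega_A(r)=\sup\{|m(y)-m(x)|:x\in A,\ \rho(x,y)\le r\}.$$

Let $C$ be compact, and suppose that $m$ is continuous at every point of $C$, so that $\omega_C(r)\to0$ as $r\to0$. We then call $Y$

- *$p$-regular at $C$* if $y\mapsto\mathbb E[|\varepsilon|^p\mid X=y]$ is bounded on a neighbourhood of $C$;
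- *exponentially regular at $C$* if the same holds for $y\mapsto\mathbb E[e^{b|\varepsilon|}\mid X=y]$ with some $b>0$.

The assumptions of [9] imply 2-regularity. We call $Y$ a *random sign* if it is uniform on $\{-1,1\}$ and independent of $X$. Higher conditional moments are estimated by replacing $Y$ with its powers.

### 2.2 Nearest Neighbour Estimation

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$. Throughout, $k=k_n\to\infty$ and $k_n/n\to0$. Let $I_n(x)$ be the set of indices of the $k$ points among $X_1,\dots,X_n$ closest to $x$. Ties are broken by index, which for fixed $x$ gives an estimator with the same law as random tie-breaking. Put
$$\widehat m^{(n)}(x)=\frac1k\sum_{i\in I_n(x)}Y_i,\qquad \Delta_n(A)=\sup_{x\in A}|\widehat m^{(n)}(x)-m(x)|.$$
The distance $R_n(x)$ from $x$ to its $k$th neighbour is 1-Lipschitz in $x$. For non-empty compact $A$, define $\mathcal N_n(A)=\{I_n(x):x\in A\}$ and
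$$H_n(A)=1+\log|\mathcal N_n(A)|,\qquad U_n(A)=\Big|\bigcup_{x\in A}I_n(x)\Big|,\qquad h_n(A)=\frac{\|H_n(A)\|_{L^2}}{k_n}.$$
These quantities are measurable, and so is $\Delta_n(A)$ if $m|_A$ is continuous. Indeed, $I_n(x)=I$ is an $F_\sigma$ condition on $x$ and the continuous functions $\rho(\cdot,X_i)|_A$, and projection along a compact set preserves $F_\sigma$ sets.

### 2.3 Small Ball Probabilities

Let $p_x(r)=\mathbb P(X\in\overline B(x,r))$ and $p_x^{-1}(t)=\inf\{r\ge0:p_x(r)\ge t\}$, so that $p_x(p_x^{-1}(t))\ge t$ for $t<1$. The support $\mathrm S(X)$ consists of those $x$ with $p_x(r)>0$ for all $r>0$. Put
$$r_n(A)=\sup_{x\in A}p_x^{-1}(2k_n/n).$$

**Lemma 2.1.** *Let $C\subset\mathrm S(X)$ be compact and $\delta>0$. Then $r_n(C)\to0$, and $\mathbb P(\sup_CR_n>\delta)\le e^{-cn}$ for large $n$. The latter remains true if one given observation is deleted.*

*Proof.* Cover $C$ by finitely many balls of radius $\delta/2$ centred in $C$. Each has positive probability, and every $\overline B(x,\delta)$ with $x\in C$ contains one of them. The first claim follows because $\delta$ is arbitrary, and the others follow from Chernoff's bound. □

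## 3 Main Results

**Theorem 3.1.** *Let $C\subset\mathrm S(X)$ be non-empty and compact. The bounds in (i) and (ii) hold for all $n\ge n_0$ and all non-empty closed $A\subset C$, with $K$ and $n_0$ independent of $A$.*

*(i) If $Y$ is $p$-regular at $C$ for some $p\ge2$, then*
$$\|\Delta_n(A)\|_{L^2}^2\le K\left(\omega_A(3r_n(A))^2+\mathbb E\left[\frac{H_n(A)}{k_n}+\frac{U_n(A)^{2/p}H_n(A)^{2-2/p}}{k_n^2}\right]\right).$$

*(ii) If $Y$ is exponentially regular at $C$, then*
$$\|\Delta_n(A)\|_{L^2}^2\le K\big(\omega_A(3r_n(A))^2+h_n(A)+h_n(A)^2\big).$$

*(iii) For a given law of $X$, we have $\|\Delta_n(C)\|_{L^2}\to0$ for every $Y$ that is exponentially regular at $C$ if and only if $h_n(C)\to0$.*

For $A=\{x\}$ we have $H_n=1$ and $U_n=k_n$, so the expectation in (i) is at most $2/k_n$. We record this case with the free parameter used in [9].

**Corollary 3.2.** *Let $Y$ be 2-regular at a compact set $C\subset\mathrm S(X)$. For $n\ge n_0$, uniformly in $x\in C$ and $0<\alpha<n/k_n-1$,*
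$$\|\widehat m^{(n)}(x)-m(x)\|_{L^2}^2\lesssim\frac1{k_n}+\omega_{\{x\}}\Big(p_x^{-1}\big((1+\alpha)\tfrac{k_n}n\big)\Big)^2+\exp\Big(-\frac{k_n\alpha^2}{2(1+\alpha)}\Big).$$
*In particular, the left-hand side tends to zero uniformly on $C$. If $m$ is $\gamma$-Hölder at $x$, it is $O(k_n^{-1}+p_x^{-1}(2k_n/n)^{2\gamma})$.*

Next we ask on which spaces the maximal error vanishes for every distribution. Call $E$ *locally VC* if every point has a neighbourhood $V$ such that the family $\{\overline B(x,r)\cap V:x\in V,\ r\ge0\}$ has finite VC dimension. Euclidean spaces, round spheres and ultrametric spaces are locally VC. Infinite-dimensional Hilbert spaces are not.

**Theorem 3.3.** *Suppose that $E$ has a non-isolated point. The following are equivalent.*

*(a) For every law of $X$ and every compact $C\subset\mathrm S(X)$, we have $\Delta_n(C)\to0$ in probability when $Y$ is a random sign.*

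*(b) For every law of $X$, every compact $C\subset\mathrm S(X)$ and every $Y$ that is exponentially regular at $C$, we have $\Delta_n(C)\to0$ almost surely and in $L^2$.*

*(c) $E$ is locally VC and $k_n/\log n\to\infty$.*

*In that case, the rate in (b) is $\|\Delta_n(C)\|_{L^2}^2=O(\omega_C(3r_n(C))^2+(\log n)/k_n)$.*

## 4 Examples

On a space that is not locally VC, the answer depends on the law of $X$. Let first $E$ be a Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, and let
$$X=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_je_j,\qquad\lambda_1\ge\lambda_2\ge\dots,\qquad\lambda_j\asymp j^{-a},\quad a>1,\tag{2}$$
with independent standard normal $\xi_j$. Then $\mathrm S(X)=E$. With $a=2$, this includes Brownian motion and the process with exponential kernel, viewed in $L^2[0,1]$.

**Theorem 4.1.** *Let $X$ be as in (2).*

*(i) Suppose that $\liminf k_n/(\log n)^2>0$. For every compact $C\subset E$ and every $Y$ that is exponentially regular at $C$, we have $\Delta_n(C)\to0$ almost surely and in $L^2$. Moreover,*
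$$\|\Delta_n(C)\|_{L^2}^2=O\big(\omega_C(3r_n(C))^2\big)+o\Big(\big((\log n)^2/k_n\big)^{1/14}\Big).$$

*(ii) Suppose that $\liminf k_n/(\log n)^2=0$ and that $Y$ is a random sign. Then there is a compact $C\subset E$ such that $\Delta_n(C)\to1$ in probability along a subsequence.*

The threshold is exact, but we do not claim that the exponent $1/14$ is optimal. The next theorem covers other norms, including the supremum norm used in [9].

**Theorem 4.2.** *(i) Let $X$ be a centred Gaussian element of a separable Banach space, with $-\log p_0(r)\asymp r^{-1/\beta}$ as $r\downarrow0$ for some $\beta>0$. Let $C$ be a closed ball of its Cameron–Martin space. Suppose that $Y$ is exponentially regular at $C$, that $m$ is $\gamma$-Hölder near $C$, and that $n^b\le k_n\le n^{1-b}$ for some $b>0$ and all large $n$. Then*
$$\|\Delta_n(C)\|_{L^2}=O\big((\log n)^{-\gamma\beta}\big).$$

*(ii) Let $X$ be standard Brownian motion on $[0,1]$, with the supremum norm, and let $Y$ be a random sign. For every sequence $(k_n)$ there is a compact $C\subset\mathrm S(X)$ with $\mathbb P(\Delta_n(C)=1)\to1$.*

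**Remark 4.3.** Theorem 4.6 of [9] gives the rate $(\log n)^{-\gamma\beta/2}$ at a single point. Under the assumptions made there, Corollary 3.2 improves this to $(\log n)^{-\gamma\beta}$ for $k_n$ as in (i).

The rate in (i) is attained. Take $Y=\min(1,\rho(X,x))^\gamma$ with $x\in C$, and put $r=p_x^{-1}(k_n/(4n))\asymp(\log n)^{-\beta}$. By Markov's inequality, with probability at least $1/2$ the ball $B(x,r)$ contains at most $k_n/2$ observations. The error at $x$ is then at least $r^\gamma/2$.

## 5 Proofs

We always take $n$ sufficiently large.

*Proof of Theorem 3.1 and Corollary 3.2.* Drop $n$ and $A$ from $\mathcal N_n(A)$, $H_n(A)$ and $U_n(A)$. Choose $\delta>0$ such that $\omega_C(\delta)<\infty$ and the conditional moment bound holds within distance $\delta$ of $C$. Let $G=\{\sup_CR_n\le\delta\}$.

*Step 1: localisation.* We have $\Delta_n(A)^2\le2\sum_{i\le n}Y_i^2+2\sup_Cm^2$. The event $G^c$ implies the corresponding event for the sample without observation $i$, which is independent of $Y_i$. Lemma 2.1 therefore gives
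$$\mathbb E[\Delta_n(A)^2\mathbb 1_{G^c}]\lesssim ne^{-cn}\lesssim1/k.$$
On $G$, we use
$$\Delta_n(A)\le\omega_A\big(\sup_AR_n\big)+\frac Zk,\qquad Z=\max_{I\in\mathcal N}\Big|\sum_{i\in I}\varepsilon_i\Big|.\tag{3}$$

*Step 2: bias.* Put $r=r_n(A)$. Choose a maximal set $x_1,\dots,x_M\in A$ with mutual distances greater than $2r$. It is finite, since the balls $\overline B(x_l,r)$ are disjoint and have probability at least $2k/n$. Chernoff's bound gives $\mathbb P(R_n(x_l)>r)\le e^{-k/4}$. If none of these events occurs, then $\sup_AR_n\le3r$. Hence
$$\mathbb E\big[\omega_A(\sup_AR_n)^2\mathbb 1_G\big]\le\omega_A(3r)^2+\omega_C(\delta)^2\min(1,Me^{-k/4}).$$
The minimum is at most $4(1+\log M)/k$.

By Markov's inequality, with probability at least $1/2$ we have $R_n(x_l)\le r$ for at least $M/2$ values of $l$. The corresponding neighbour sets are disjoint. Thus
$$\mathbb EH\ge1+\tfrac12\log(M/2)\ge\tfrac12(1+\log M),$$
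and the minimum is at most $8\,\mathbb EH/k$.

*Step 3: noise.* Condition on $X_1,\dots,X_n$ and suppose that $G$ holds. The $U$ variables $\varepsilon_i$ that occur in $Z$ are then independent and centred, and they satisfy the moment bound. In the exponentially regular case, Bernstein's inequality and a union bound give
$$\mathbb P\Big(Z>K\big(\sqrt{k(H+y)}+H+y\big)\ \Big|\ X_1,\dots,X_n\Big)\le e^{-y},\qquad y\ge0.\tag{4}$$
So the conditional second moment of $Z$ is $O(kH+H^2)$. This proves (ii).

In the $p$-regular case, put $T=(U/H)^{1/p}$. Write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'$ is $\varepsilon_i\mathbb 1_{\{|\varepsilon_i|\le T\}}$ minus its conditional mean. By Bernstein's inequality and a union bound, the maximum formed with the $\varepsilon_i'$ has conditional second moment $O(kH+T^2H^2)$.

The maximum formed with the $\varepsilon_i''$ is at most the sum of all $U$ values $|\varepsilon_i''|$. These have first moments $O(T^{1-p})$ and second moments $O(T^{2-p})$. The second moment of their sum is therefore
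$$O(U^2T^{2-2p}+UT^{2-p})=O(T^2H^2).$$
Since $T^2H^2=U^{2/p}H^{2-2/p}$, this proves (i).

For the corollary, take $A=\{x\}$ and replace Step 2 by the Chernoff bound
$$\mathbb P\big(R_n(x)>p_x^{-1}((1+\alpha)k/n)\big)\le\exp\big(-k\alpha^2/(2+2\alpha)\big).$$
Its last two assertions follow with $\alpha=1$ and Lemma 2.1.

*Step 4: the criterion.* Sufficiency in (iii) follows from (ii) and Lemma 2.1. For necessity we use [1, Theorem 3.1(1)]: if $Y_1,\dots,Y_n$ are independent with distribution function $1/(1+e^{-y})$, then every non-empty family $\mathcal F$ of subsets of $\{1,\dots,n\}$ satisfies
$$\mathbb E\max_{I\in\mathcal F}\sum_{i\in I}Y_i\ge\log|\mathcal F|.$$
Let $Y$ have this law and be independent of $X$. It is exponentially regular, with $m=0$, and
$$\mathbb E[\Delta_n(C)\mid X_1,\dots,X_n]\ge(H_n(C)-1)/k.$$
By Jensen's inequality, $\|\Delta_n(C)\|_{L^2}\ge h_n(C)-1/k$. □

The remaining upper bounds are obtained through the following lemma.

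**Lemma 5.1.** *Let $C\subset\mathrm S(X)$ be compact. Suppose that $k_n/\log n\to\infty$, that $1/k_n\le t_n\to0$, and that $\mathbb P(H_n(C)>t_nk_n)=O(n^{-2})$. Then $h_n(C)=O(t_n)$, and $\Delta_n(C)\to0$ almost surely whenever $Y$ is exponentially regular at $C$.*

*Proof.* The first claim holds because $H_n(C)\le2n$. By the Borel–Cantelli lemma, $H_n(C)/k\to0$ and $\sup_CR_n\to0$ almost surely. The same lemma and (4) with $y=2\log n$ give $Z/k\to0$ almost surely. Now use (3). □

*Proof of Theorem 3.3.* Clearly (b) implies (a).

Assume (c). Cover $C$ by finitely many balls $B(z_l,\delta_l)$ such that $B(z_l,2\delta_l)$ lies in a neighbourhood $V_l$ as in the definition of locally VC. Suppose that $\sup_CR_n\le\min_l\delta_l$, and let $x\in C\cap B(z_l,\delta_l)$. The set $I_n(x)$ is determined by the two sets
$$\{i:\rho(X_i,x)<R_n(x)\}\quad\text{and}\quad\{i:\rho(X_i,x)\le R_n(x)\}.$$
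Each is empty or is cut out by a member of the VC family on $V_l$. By the Sauer–Shelah lemma there are only polynomially many possibilities, so $H_n(C)\le K\log n$. Lemmas 2.1 and 5.1 and Theorem 3.1(ii) give (b) and the rate.

Now assume that (c) fails. If $E$ is not locally VC, let $z$ be a point at which the definition fails; it is not isolated. Otherwise let $z$ be any non-isolated point. Fix $y\ne z$ and put $n_0=1$.

At stage $l\ge1$, put $w_l=2^{-l-1}/n_{l-1}$. Choose $\delta_l\in(0,1/l)$ such that $y$ and all previously chosen points other than $z$ are at distance greater than $3\delta_l$ from $z$. Then choose $n_l>n_{l-1}$ and finite sets $P_l\subset Q_l\subset B(z,\delta_l)$ with $z\notin P_l$, as specified below.

Let the law of $X$ be the following mixture. For each $l$, the uniform distribution on $P_l$ has weight $w_l$, and the uniform distribution on $Q_l\setminus\{z\}$ has weight $w_{l+1}$. The remaining weight is placed at $y$. Then $C=\{z\}\cup\bigcup_lQ_l$ is a compact subset of $\mathrm S(X)$.

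In a sample of size $n_l$, call an observation *active* if it comes from the component on $P_l$. With probability at least $1-2^{-l}$, all other observations come from $y$ or from earlier stages. In that case, for every $x\in Q_l$, the active observations are at distance less than $2\delta_l$ from $x$, and all others are further away.

*Case 1: $E$ is not locally VC.* Choose $n_l$ so large that, with probability at least $1-1/l$, at least $k_{n_l}$ active observations have label $+1$. Let $P_l\subset B(z,\delta_l)\setminus\{z\}$ be a set of $n_l^3$ points shattered by closed balls with centres in $B(z,\delta_l)$. Let $Q_l$ consist of $P_l$ and one such centre for each subset of $P_l$.

With probability at least $1-1/n_l$, the active observations lie at distinct points. Some ball centred in $Q_l$ then contains exactly those active observations that have label $+1$. Hence $\mathbb P(\Delta_{n_l}(C)=1)\to1$.

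*Case 2: $k_n\le K_0\log n$ for some $K_0$ and infinitely many $n$.* Choose $n_l$ among these $n$, and let $P_l=Q_l$ have $\lceil\sqrt{n_l}\rceil$ points. If $n_l$ is large enough, then with probability at least $1-1/l$ each point of $P_l$ carries at least $k_{n_l}$ observations. The estimates at these points are then conditionally independent averages of $k_{n_l}$ signs.

By Cramér's theorem there is $t=t(K_0)>0$ such that, for large $l$, each average exceeds $t$ with probability at least $e^{-k_{n_l}/(4K_0)}\ge n_l^{-1/4}$. Hence $\mathbb P(\Delta_{n_l}(C)>t)\to1$.

In both cases (a) fails. □

For the Gaussian results we use three standard facts.

**(G1)** Gaussian measures are log-concave. For a centred Gaussian measure, $p_x(r)\le p_0(r)$ for all $x$ (Anderson's inequality), and $p_x(r)\ge e^{-\|x\|_{\mathcal H}^2/2}p_0(r)$ for $x$ in the Cameron–Martin space $\mathcal H$. Closed balls of $\mathcal H$ are compact subsets of the support. See [4].

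**(G2)** If $W$ has a log-concave density with respect to the standard Gaussian measure on $\mathbb R^d$, and $f$ is $L$-Lipschitz, then
$$\mathbb V(f(W))\le L^2,\qquad\mathbb Ee^{t(f(W)-\mathbb Ef(W))}\le e^{t^2L^2/2}\quad(t\in\mathbb R).$$
These are consequences of the logarithmic Sobolev inequality; see [3]. Suppose that the law in (2) is reweighted by a bounded log-concave function. By Prékopa's theorem, (G2) then applies to any finite collection of the coordinates $\xi_j$ of independent copies.

**(G3)** An ellipsoid in $\ell^2$ with semi-axes $O(j^{-a/2})$ can be covered, for every $\delta>0$, by at most $\exp(K\delta^{-2/a})$ balls of radius $\delta$ centred in it. See [5, Section 1.3].

We first control the distribution of distances, uniformly in the centre.

**Lemma 5.2.** *Let $X$ be as in (2). There is $\theta=\theta_n\asymp(\log n)^a$ such that, for every $x\in E$, the function $F_x(s)=\mathbb P(\|X-x\|^2\le s)$ is continuously differentiable and*
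$$F_x(s+t)\le e^{\theta t}F_x(s)\qquad\text{whenever }t\ge0\text{ and }F_x(s)\ge1/n.$$

*Proof.* We use the integration by parts formula for densities familiar from Malliavin calculus. Let $N=\lceil\log n\rceil\ge8$, and put
$$\xi=(\xi_j)_{j\le N},\qquad z=(x_j/\sqrt{\lambda_j})_{j\le N},\qquad S=\|X-x\|^2.$$
The vector field with components $u_j(\xi)=(\xi_j-z_j)/(2\lambda_j|\xi-z|^2)$ satisfies $u\cdot\nabla_\xi S=1$. Put $\Phi=\xi\cdot u-\operatorname{div}u$. Then
$$|\Phi|\le\frac1{2\lambda_N}\Big(\frac{|\xi|}{|\xi-z|}+\frac N{|\xi-z|^2}\Big)\le\frac1{\lambda_N}\Big(\frac{|\xi|^2}N+\frac N{|\xi-z|^2}\Big).$$
By Anderson's inequality, the moments of $|\xi-z|^{-2}$ are largest for $z=0$. Apply the formula $\mathbb E|\xi|^{2b}=2^b\,\Gamma(N/2+b)/\Gamma(N/2)$ with $b=\pm N/4$. Stirling's formula gives $\|\Phi\|_{L^{N/4}}\le K/\lambda_N$, with an absolute constant $K$.

Gaussian integration by parts gives $\mathbb Eg'(S)=\mathbb E[g(S)\Phi]$ for smooth $g$ with compactly supported derivative. The singularity at $z$ contributes nothing, since $N\ge3$. Taking $g(y)=-\int_y^\infty\varphi$ for test functions $\varphi$ shows that $S$ has the density $-\mathbb E[\Phi\mathbb 1_{\{S\le s\}}]$. In particular $S$ has no atoms, so this density is continuous. If $F_x(s)\ge e^{-N}$, Hölder's inequality gives
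$$F_x'(s)\le K\lambda_N^{-1}F_x(s)^{1-4/N}\le Ke^4\lambda_N^{-1}F_x(s).$$
Take $\theta=Ke^4/\lambda_N$ and integrate. □

The idea for Theorem 4.1(i) is to cut $C$ into cells, and to count the ways in which neighbours can be exchanged within one cell.

*Proof of Theorem 4.1(i).* By compactness, there are radii $0<\delta=\delta_n\to0$ such that $C$ is covered by $n$ closed balls of radius $\delta$. With $\theta$ from Lemma 5.2, put
$$D=\log n+\delta^{2/a}(\log n)^2,\qquad\eta=(D/k)^{1/7},\qquad\sigma=\eta^2/\theta.$$
Then $D=o((\log n)^2)$, so $\eta\to0$. Since $\theta^{2/a}\asymp(\log n)^2$ and $a>1$,
$$(\delta/\sigma)^{2/a}\lesssim D\eta^{-4}=\eta^3k,\qquad\log n\le\eta^7k.\tag{5}$$

*Step 1: cells.* Apply (G3) to the image of each ball under $(x_j)\mapsto(\sqrt{\lambda_j}x_j)$. By (5), this covers $C$ by $M$ closed cells, where $\log M\lesssim\eta^3k$. Each cell has a centre $x_0$ such that, for $x$ in the cell, $v=x-x_0$ satisfies
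$$\|v\|\le2\delta,\qquad\sum_j\lambda_jv_j^2\le\sigma^2.$$
Put $w_j^2=\min(4\delta^2\lambda_j,\sigma^2)$. Then
$$\sum_j\frac{\lambda_jv_j^2}{w_j^2}\le2,\qquad\sum_jw_j^2\lesssim\sigma^2(\delta/\sigma)^{2/a}\lesssim\sigma^2k,\tag{6}$$
where the second sum is bounded by comparison with an integral.

Fix a cell, and write $S_i=\|X_i-x_0\|^2$ and $F=F_{x_0}$. Choose $s<s'$ with $F(s)=(1+\eta)k/n$ and $F(s')=(1+2\eta)k/n$. By Lemma 5.2,
$$\theta(s'-s)\ge\log\frac{1+2\eta}{1+\eta}\ge\frac\eta3.$$
Call the cell *good* if at least $k$ of the $S_i$ are at most $s$, and at most $(1+3\eta)k$ of them are at most $s'$. By Chernoff's bound, this fails with probability at most $2e^{-c\eta^2k}$.

*Step 2: exchanges.* Let $\xi_{ij}$ be the standardised coordinates of $X_i$. For disjoint index sets $P,Q$ of equal size $q\le k$, put
$$T=\theta\sum_{i\in P\cup Q}(S_i-s)_+,\qquad V=3\theta\bigg(\sum_jw_j^2\Big(\sum_{i\in P}\xi_{ij}-\sum_{i\in Q}\xi_{ij}\Big)^2\bigg)^{1/2}.$$

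**Claim.** *If the cell is good and contains $x$, then $P=I_n(x)\setminus I_n(x_0)$ and $Q=I_n(x_0)\setminus I_n(x)$ satisfy*
$$V\ge T\ge q\eta/3-\eta^2k.\tag{7}$$

*Proof of Claim.* For $i\in P$ and $i'\in Q$ we have $S_{i'}\le\min(S_i,s)$, so $(S_i-s)_+\le S_i-S_{i'}$. Pairing $P$ with $Q$ gives $T\le\theta(\sum_PS_i-\sum_QS_i)$. On the other hand, $\sum_P\|X_i-x\|^2\le\sum_Q\|X_i-x\|^2$. Since $|P|=|Q|$, expanding the squares gives
$$\sum_PS_i-\sum_QS_i\le2\Big\langle\sum_PX_i-\sum_QX_i,\,v\Big\rangle\le V/\theta,$$
by (6) and the Cauchy–Schwarz inequality. Finally, $I_n(x_0)$ accounts for $k$ of the indices with $S_i\le s'$. So at most $3\eta k$ of them lie in $P$, and $T\ge(q-3\eta k)\eta/3$. ◇

The number of neighbour sets arising in a good cell is therefore at most the number $L$ of pairs $(P,Q)$ that satisfy (7).

*Step 3: counting.* Put $\Lambda=\eta^{-3/2}$. For a fixed pair, the indicator of (7) is at most
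$$\exp\big(2(V-T)+\Lambda(V-q\eta/3+\eta^2k)\big).\tag{8}$$
Here $e^{-2T}=\prod_{i\in P\cup Q}\psi(X_i)$, where $\psi(y)=\exp(-2\theta(\|y-x_0\|^2-s)_+)$ is log-concave. By Lemma 5.2,
$$\mathbb E\psi(X)=\int_0^\infty2\theta e^{-2\theta t}F(s+t)\,dt\le2F(s)\le4k/n.$$

Let $\widetilde{\mathbb E}$ denote expectation when the $X_i$, $i\in P\cup Q$, are independent and each is reweighted by $\psi$. They are identically distributed and $|P|=|Q|$, so each difference $\sum_P\xi_{ij}-\sum_Q\xi_{ij}$ is centred. By (G2), its variance is at most $2q$. Hence (6) gives
$$\widetilde{\mathbb E}V\lesssim\theta\sigma k=\eta^2k.$$
As a function of the $\xi_{ij}$, the variable $V$ has Lipschitz constant at most $3\theta\sigma\sqrt{2q}\le5\eta^2\sqrt k$. Apply (G2) to the truncations of the series defining $V$, and use monotone convergence. This gives
$$\log\widetilde{\mathbb E}e^{(2+\Lambda)V}\lesssim\Lambda\eta^2k+\Lambda^2\eta^4k\lesssim\sqrt\eta\,k.$$

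There are at most $n^{2q}/q!^2$ pairs of size $q$. Taking expectations in (8), and using $\sum_qy^{2q}/q!^2\le e^{2y}$, we obtain
$$\mathbb EL\le e^{K\sqrt\eta k}\sum_{q\ge0}\frac{(4k)^{2q}}{q!^2}e^{-q/(3\sqrt\eta)}\le\exp\big(K\sqrt\eta\,k+8ke^{-1/(6\sqrt\eta)}\big)=e^{O(\sqrt\eta k)}.$$
Sum over the cells and apply Markov's inequality. For a suitable $K$,
$$\mathbb P\big(H_n(C)>K\sqrt\eta\,k\big)\le2Me^{-c\eta^2k}+e^{-\sqrt\eta k}=O(n^{-2}),$$
by (5) and the bound on $M$. Since $\sqrt\eta=(D/k)^{1/14}$, Lemma 5.1 and Theorem 3.1(ii) finish the proof. □

For the converse we build a query point by adding up observations with label $+1$, as in Hebb's rule for linear classifiers.

*Proof of Theorem 4.1(ii).* Let $J=\lceil(\log n)^2\rceil$, and work along a subsequence on which $\kappa=k/J\to0$. Put $F=F_0$, choose $s$ with $F(s)=4k/n$, and let $\tau=F'(s)/F(s)$. The set $\{(y,t):\|y\|^2\le t\}$ is convex, so $F$ is log-concave by (G1). Thus
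$$F(s+t)\le F(s)e^{\tau t},\qquad t\in\mathbb R.\tag{9}$$

*Step 1: a lower bound on $\tau$.* For $N\ge1$, the probability that $\lambda_j\xi_j^2\le\lambda_N$ for all $j\le N$ is at least
$$\prod_{j\le N}c\sqrt{\lambda_N/\lambda_j}\ge e^{-KN}.$$
Independently, $\sum_{j>N}\lambda_j\xi_j^2\le2\sum_{j>N}\lambda_j$ with probability at least $1/2$. Hence $F(KN^{1-a})\ge e^{-KN}$.

Taking $N$ to be a small multiple of $\log n$, we find $y\lesssim(\log n)^{1-a}$ with $F(y)\ge n^{-1/2}$. Since $F(s)\le n^{-3/4}$, (9) gives $\tau y\ge\frac14\log n$. Therefore
$$\tau\gtrsim(\log n)^a\asymp\lambda_J^{-1/2}.\tag{10}$$

*Step 2: the query point.* Let $I=\{i:\|X_i\|^2\le s,\ Y_i=1\}$. With probability tending to one, $3k/2\le|I|\le3k$. Condition on such a set $I$.

Put $\zeta_i=(\xi_{ij})_{j\le J}$. For $i\in I$ these vectors are independent and symmetric, and by (G2) their covariance is at most the identity. Define
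$$b=\kappa^{-1/4},\qquad u=\frac b{\tau J}\sum_{i\in I}\zeta_i,\qquad x=\sum_{j\le J}\frac{u_j}{2\sqrt{\lambda_j}}e_j.$$
Then $\mathbb E[\tau^2|u|^2]\le3b^2\kappa=3\sqrt\kappa$. So $\tau|u|\le\kappa^{1/8}$ with probability tending to one, and in that case $\|x\|\le K\kappa^{1/8}$ by (10).

Let $C_n$ be the closed ball of this radius about $0$ in the span of $e_1,\dots,e_J$. Let $C$ be the union of the $C_n$ along the subsequence. It is compact, because the $C_n$ are compact and their radii tend to zero.

*Step 3: observations in $I$ are close to $x$.* The neighbours of $x$ are the observations with the smallest scores
$$T_i=\|X_i-x\|^2-\|x\|^2=\|X_i\|^2-\zeta_i\cdot u.$$
Let $i\in I$. By the chi-squared tail bound, the conditional probability that $|\zeta_i|^2<3J/4$ is at most $e^{-J/64}/F(s)\to0$. The variable $\zeta_i\cdot\sum_{i'\in I\setminus\{i\}}\zeta_{i'}$ has second moment at most $3kJ$, so its modulus exceeds $J/4$ with probability at most $48\kappa$. Outside these two events,
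$$T_i\le s_0:=s-\frac b{2\tau}.$$
Apply Markov's inequality to the number of exceptions. With probability tending to one, at least $k$ indices in $I$ have $T_i\le s_0$.

*Step 4: few other observations are close to $x$.* Condition further on $(X_i)_{i\in I}$, and suppose that $\tau|u|\le1$. Each remaining observation has the law of $(X,Y)$ conditioned on an event of probability $1-2k/n\ge1/2$.

Let $\zeta=(\xi_j)_{j\le J}$, and regard $u$ as fixed. Conditionally on $X$ lying in any ball about $0$, the variable $\tau\zeta\cdot u$ is centred. By (G2), it is at least $l\ge0$ with conditional probability at most $e^{-l^2/2}$. Split according to the integer part of $(\tau\zeta\cdot u)_+$ and use (9). The expected number of $i\notin I$ with $T_i\le s_0$ is then at most
$$2n\sum_{l\ge0}F\Big(s_0+\frac{l+1}\tau\Big)e^{-l^2/2}\le8ke^{-b/2}\sum_{l\ge0}e^{l+1-l^2/2}=o(k).$$

By Steps 3 and 4, the proportion of neighbours of $x$ that lie outside $I$ tends to zero in probability. Hence $\widehat m^{(n)}(x)\to1$ in probability. Since $m=0$, $\Delta_n(C)\le1$ and $\mathbb P(x\in C)\to1$, the assertion follows. □

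*Proof of Theorem 4.2.* (i) By (G1), $-\log p_x(r)\asymp r^{-1/\beta}$ for small $r$, uniformly in $x\in C$. In particular, $r_n(C)\lesssim(\log n)^{-\beta}$.

Also by (G1), $\log p_x$ is concave, and hence continuous, on $(0,\infty)$. Choose $r_*$ with $p_x(r_*)=1/n$, so that $r_*\asymp(\log n)^{-\beta}$. By concavity, the slope of $\log p_x$ on $[r_*,\infty)$ is at most
$$\frac{-\log p_x(r_*/2)}{r_*/2}\le\theta:=K(\log n)^{1+\beta}.$$

Put $\eta=(\log n)^{-2\gamma\beta}$ and $\delta=\eta/\theta$. Choose a maximal subset of $C$ with mutual distances greater than $\delta$. The balls of radius $\delta/2$ about its points are disjoint, so its size $M$ satisfies $\log M\lesssim\delta^{-1/\beta}$. This is of the order of a power of $\log n$.

For a point $x_0$ of this set, choose $r_\pm$ with $p_{x_0}(r_\pm)=(1\pm\eta)k/n$. By the slope bound, $r_--2\delta\ge r_*$, and the shell
$$\{y:r_--2\delta\le\rho(y,x_0)\le r_++2\delta\}$$
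has probability at most $((1+\eta)e^{2\eta}-(1-\eta)e^{-2\eta})k/n\le7\eta k/n$. Outside an event of probability $3e^{-c\eta^2k}$, the shell contains at most $8\eta k$ observations and $R_n(x_0)\in[r_-,r_+]$. If $\rho(x,x_0)\le\delta$, then $I_n(x)$ and $I_n(x_0)$ can differ only in observations from the shell.

Since $k\ge n^b$, it follows that $|\mathcal N_n(C)|\le M2^{8\eta k}=e^{O(\eta k)}$ outside an event of probability $O(n^{-2})$. Lemma 5.1 gives $h_n(C)=O(\eta)$, and Theorem 3.1(ii) gives the rate.

(ii) We use the oscillation of Brownian motion near time zero, which also obstructs the empirical central limit theorem studied in [12]. Let $g_1,g_2,\dots$ enumerate the symmetric tent functions of height one on intervals in $(0,1)$ with rational endpoints.

Fix $n$ and condition on the labels. For each $l\ge2$, the event that $Y_iX_i(1/l)>0$ for all $i\le n$ has probability $2^{-n}$. So infinitely many of these events occur with probability at least $2^{-n}$, and hence almost surely by Blumenthal's zero–one law. By continuity of the paths, there is a deterministic $j_n$ with the following property. With probability at least $1-1/n$, there is $j\le j_n$ such that $Y_iX_i>0$ on the support of $g_j$ for all $i\le n$.

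Let $t_n=p_0^{-1}(4k_n/n)$ for large $n$, so that $t_n\to0$. Then
$$C=\{0\}\cup\bigcup_n\{t_ng_j:j\le j_n\}$$
is compact. It lies in $\mathrm S(X)$, which consists of the continuous functions vanishing at zero.

With probability tending to one, an index $j$ as above exists, and at least $k$ observations satisfy $Y_i=1$ and $\|X_i\|_\infty\le t_n$. These observations are within distance $t_n$ of $x=t_ng_j$. Every observation with $Y_i=-1$ is at distance greater than $t_n$ from $x$, as can be seen at the peak of the tent. Hence $\widehat m^{(n)}(x)=1$. □

## References

[1] A. Barvinok and A. Samorodnitsky. 'Random weighting, asymptotic counting, and inverse isoperimetry'. In: *Israel Journal of Mathematics* 158 (2007). Numbering as in arXiv:math/0302177.

[2] J. Bettinger, F. Portier and A. Saumard. 'Revisiting local regression: shape regularity, uniform rates, and the limits of random splits'. arXiv:2606.28641 (2026).

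[3] S. G. Bobkov and M. Ledoux. 'From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities'. In: *Geometric and Functional Analysis* 10 (2000), pp. 1028–1052.

[4] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[5] B. Carl and I. Stephani. *Entropy, Compactness and the Approximation of Operators*. Cambridge University Press, 1990.

[6] L. Devroye. 'The uniform convergence of nearest neighbor regression function estimators and their application in optimization'. In: *IEEE Transactions on Information Theory* 24.2 (1978), pp. 142–151.

[7] L. Györfi, V. G. Pestov, H. Walk and R. Weiss. 'On $k$-nearest-neighbor regression in metric spaces'. arXiv:2610.41896 (2026).

[8] H. Jiang. 'Non-asymptotic uniform rates of consistency for $k$-NN regression'. arXiv:1707.06261 (2017).

[9] P. Koepernik. 'Convergence rates for nearest neighbour regression in infinite dimensions'. In: *St. Catherine's Academic Review* 1 (2023), pp. 45–63.

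[10] S. Kpotufe. '$k$-NN regression adapts to local intrinsic dimension'. arXiv:1110.4300 (2011).

[11] N. L. Kudraszow and P. Vieu. 'Uniform consistency of $k$NN regressors for functional variables'. In: *Statistics & Probability Letters* 83 (2013), pp. 1863–1870.

[12] J. Kuelbs, T. Kurtz and J. Zinn. 'A CLT for empirical processes involving time-dependent data'. In: *The Annals of Probability* 41 (2013), pp. 785–816.

[13] H. Lian. 'Convergence of nonparametric functional regression estimates with functional responses'. arXiv:1111.6230 (2011).

[14] V. G. Pestov. 'Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III'. arXiv:2512.17058 (2025).

[15] V. N. Vapnik and A. Ya. Chervonenkis. 'On the uniform convergence of relative frequencies of events to their probabilities'. In: *Theory of Probability and Its Applications* 16 (1971), pp. 264–280.

[16] L. Xue and S. Kpotufe. 'Achieving the time of 1-NN, but the accuracy of $k$-NN'. arXiv:1712.02369 (2017).
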